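# Optimal variable selection by an unweighted vote of convex regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how well variables can be selected by a vote among convex penalized regressions. The design is Gaussian, the numbers of predictors and of relevant predictors are proportional to the sample size, and the error distribution is arbitrary. We find the smallest false discovery proportion that any coordinatewise aggregation of finitely many fits can reach at a given power. It equals that of Bayes approximate message passing, the benchmark for polynomial-time methods. Our main theorem shows that a plain count of nonzero estimates comes arbitrarily close to this bound. The count needs no weights, and the number of fits does not grow with the sample size. As an example we show that a vote can select almost perfectly beyond the Donoho–Tanner limit, where every single fit fails. The proof combines analytic continuation in the loss and the penalty with a covering argument of Kakeya type.

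## 1 Introduction

We work with the linear model
$$Y=X\vartheta+\varepsilon,$$
in which $Y$ contains $n$ responses, the $n\times p$ matrix $X$ has rows $X_i^{\rm T}$, and the errors are independent with a common distribution. The aim is to find $\mathcal Q=\{j:\vartheta_j\ne0\}$. Dai, Müller and Carroll (2020) fit $K$ penalized regressions with different loss functions in parallel, and keep a predictor if at least $\alpha$ of the fits give it a nonzero coefficient. Bach (2008) and Meinshausen and Bühlmann (2010) used related votes over resampled data. In the simulations of Dai et al. the vote makes far fewer false discoveries than a single fit. Their theory does not explain this, because under its assumptions each fit is already consistent. They also leave open whether the votes should be weighted.

False discoveries persist when $p$ and $|\mathcal Q|$ are proportional to $n$, and in this regime single convex fits have known limitations. Su, Bogdan and Candès (2017) proved that the Lasso cannot combine high power with few false discoveries, even without noise. Celentano and Montanari (2022) showed that least squares with the best convex penalty is in general less accurate than Bayes approximate message passing (AMP). Tan, Yang and Rush (2026) extended this to rotationally invariant designs. Bayes AMP is an iterative algorithm that uses the distributions of the coefficients and the errors. Under regularity conditions it is optimal among first order methods (Celentano, Montanari and Wu, 2020), and it attains the Bayes risk when its fixed point is unique (Barbier et al., 2019). It is conjectured to be optimal among polynomial-time methods. For combinations of several convex fits, Zhou, Claeskens and Bradic (2020) and Koriyama et al. (2024) computed the risk of averages. Those articles do not treat votes or identify the best that a combination can do.

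This article shows that **an unweighted vote of convex fits attains the selection performance of Bayes AMP**, for every error distribution. No weighting of the votes, and no use of the sizes of the estimates, does better.

The proof has two main ideas. First, the limiting debiased estimate of a coefficient is a random analytic function of the loss and the penalty. It can be continued from convex problems to the nonconvex Bayes problem. Second, a fit with a small Lasso penalty withholds its vote only near the zero set of this function. We show that the zero set determines the function up to sign. We then place the fits so that the zero set meets one of them essentially only when the optimal rule would discard the predictor.

Section 2 describes the procedure and states the main results. Section 3 treats an example in which the vote improves on every single fit by an unbounded factor. Section 4 discusses the scope of the results. The proofs are collected in the Appendix.

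## 2 Optimal selection with multiple convex fits

Throughout, $r$ is a vector of ones, $1(\cdot)$ is the indicator function and $C$ is a generic constant. The letter $N$ denotes a standard normal variable independent of everything else. Scalar functions act on vectors componentwise.

A *voter* is a quadruple $(\ell,\rho,\lambda,c)$. The loss $\ell$ and the even function $\rho$ are twice continuously differentiable and satisfy, for some $M$,
$$|\ell'|\le M,\qquad 0<\ell''\le M,\qquad M^{-1}\le\rho''\le M. \tag{1}$$
Further, $\lambda\ge0$, and $c$ is a sequence with finitely many nonzero terms. Let $u_1,\dots,u_n$ be independent sequences of standard normal variables, drawn once and independently of the data. The $k$th voter computes
$$\tilde\vartheta_k=\arg\min_\theta\Big[\sum_{i=1}^n\ell_k(Y_i+c_k^{\rm T}u_i-X_i^{\rm T}\theta)+\sum_{j=1}^p\{\lambda_k|\theta_j|+\rho_k(\theta_j)\}\Big]. \tag{2}$$
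This differs from the preliminary estimators of Dai et al. (2020) in two respects. The Lasso penalty has a smooth convex companion, as in the elastic net, and the responses may be perturbed. The vote is theirs:
$$\hat{\mathcal Q}(\alpha)=\Big\{j:\sum_{k=1}^K1(\tilde\vartheta_{kj}\ne0)\ge\alpha\Big\}. \tag{3}$$
The power of a selected set $\hat{\mathcal Q}$ is $|\hat{\mathcal Q}\cap\mathcal Q|/|\mathcal Q|$. Its false discovery proportion (FDP) is $|\hat{\mathcal Q}\setminus\mathcal Q|/\max(|\hat{\mathcal Q}|,1)$.

We need two assumptions.

**Assumption 1.** The entries of $X$ are independent $N(0,1/n)$ variables, and $n/p\to\delta\in(0,\infty)$.

**Assumption 2.** The $\vartheta_j$ are independent copies of a symmetric variable $\Theta$ with $E\Theta^2<\infty$ and $\pi_0={\rm pr}(\Theta=0)\in(0,1)$. The $\varepsilon_i$ are independent and identically distributed, and $X$, $\vartheta$, $\varepsilon$ are independent.

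Assumption 1 is the setting of Su et al. (2017) and Celentano and Montanari (2022). Symmetry of $\Theta$ is no restriction for a vote, since (3) is unchanged when columns of $X$ change sign. The errors need not have a density or any moments, and they may be zero.

We now define the benchmark. For $x>0$ let ${\rm mmse}(x)=E\{\Theta-E(\Theta\mid\Theta+x^{1/2}N)\}^2$, and let $I(x)$ be the Fisher information for location of $\varepsilon_1+x^{1/2}N$. The function $I$ is positive and continuous, satisfies $I(x)\le 1/x$, and is strictly decreasing by Stam's inequality. Set
$$\Phi(x)=1/I\{{\rm mmse}(x)/\delta\},\qquad \tau_*^2=\sup\{x>0:\Phi(x)\ge x\},$$
with $\tau_*=0$ if the set is empty. The function $\Phi$ is continuous, increasing and bounded, and $\Phi(\tau_*^2)=\tau_*^2$ if $\tau_*>0$. It is the variance recursion of Bayes AMP, whose output for a coefficient behaves like $\Theta+\tau_*N$.

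For $\tau_*>0$ and $\beta\in(0,1)$, let $t_\beta$ solve ${\rm pr}(|\Theta+\tau_*N|>t_\beta\mid\Theta\ne0)=\beta$, and put
$$q_*(\beta)={\rm pr}\big(\Theta=0\;\big|\;|\Theta+\tau_*N|>t_\beta\big).$$
Put $q_*=0$ if $\tau_*=0$.

The first theorem gives the joint behaviour of the fits and shows that no way of aggregating them improves on $q_*$. Write $\hat\varepsilon_{ki}=Y_i+c_k^{\rm T}u_i-X_i^{\rm T}\tilde\vartheta_k$ for the residuals.

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $K$ voters. There are constants $\gamma_k>0$ and a $K\times K$ matrix $H$ such that the debiased estimators $T_k=\tilde\vartheta_k+\gamma_k^{-1}X^{\rm T}\ell_k'(\hat\varepsilon_k)$ have the following properties.*

*(a) The estimate $\tilde\vartheta_{kj}$ is a function of $T_{kj}$, and it is nonzero exactly when $|T_{kj}|>\lambda_k/\gamma_k$. The empirical distribution of $(\vartheta_j,T_{1j},\dots,T_{Kj})$ converges weakly, in probability, to the law of $(\Theta,\Theta r+G)$, where $G\sim N(0,H)$ is independent of $\Theta$.*

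*(b) The matrix $H-\tau_*^2rr^{\rm T}$ is positive semidefinite.*

*(c) Suppose $j$ is selected when $(T_{1j},\dots,T_{Kj})$ lies in a fixed Borel set whose boundary has limiting probability zero. If the limiting power is $\beta\in(0,1)$, the limiting FDP is at least $q_*(\beta)$.*

Part (a) is of a known type; compare Koriyama et al. (2024). Part (c) covers every vote, with any threshold and with weights of either sign. It also covers rules that use the numerical values of the estimates. Our main result is that the simplest of these rules reaches the bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\beta\in(0,1)$ and $\zeta>0$. There are an integer $K$ and $K$ voters, none depending on $n$, such that the power and FDP of the unanimous vote $\hat{\mathcal Q}(K)$ converge in probability, with*
$$\lim{\rm power}\ge\beta-\zeta,\qquad\lim{\rm FDP}\le q_*(\beta)+\zeta .$$
*The same holds with a simple majority in place of unanimity.*

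The voters in Theorem 2 depend on the distributions of $\Theta$ and $\varepsilon_1$, but they can be chosen from the data. Say that voters *converge* if they satisfy (1) with a common $M$, the functions $\ell'$ and $\rho'$ converge locally uniformly, $\lambda$ converges, and $c$ converges in Euclidean norm. By separability there is a sequence of voters such that every voter is the limit of a subsequence. Fix one such sequence. It does not depend on the model.

For its first $K$ members, take $\hat\gamma_k$ from Remark 1 below and set
$$\hat H_{kl}=\frac{\ell_k'(\hat\varepsilon_k)^{\rm T}\ell_l'(\hat\varepsilon_l)}{n\hat\gamma_k\hat\gamma_l},\qquad \hat w=\arg\min_{r^{\rm T}w=1}\big(w^{\rm T}\hat Hw+K^{-1}\|w\|^2\big).$$
Let $\hat\sigma^2=\hat w^{\rm T}\hat H\hat w$ and $\hat T=\sum_k\hat w_kT_k$, with $\hat\gamma_k$ in place of $\gamma_k$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\tau_*>0$, and fix $a>0$. Among the unanimous votes of subsets of the first $K$ voters, let $\hat{\mathcal Q}$ have the smallest symmetric difference from $\hat{\mathcal S}=\{j:|\hat T_j|>a\hat\sigma\}$. As $n\to\infty$ and then $K\to\infty$, both sets have power tending to $\beta={\rm pr}(|\Theta+\tau_*N|>a\tau_*\mid\Theta\neq0)$ and FDP tending to $q_*(\beta)$, in probability.*

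Thus ignorance of both distributions costs nothing asymptotically.

**Remark 1.** Following Bellec (2022), put $\hat\gamma_k(b)=n^{-1}\sum_i\ell_k''(\hat\varepsilon_{ki})/\{1+b\ell_k''(\hat\varepsilon_{ki})\}$. Let $\hat b$ solve
$$\sum_j\frac{1(\tilde\vartheta_{kj}\ne0)}{b\hat\gamma_k(b)+b\rho_k''(\tilde\vartheta_{kj})}=n, \tag{4}$$
and take $\hat\gamma_k=\hat\gamma_k(\hat b)$. The root is unique whenever $\tilde\vartheta_k\neq0$, because the left side is strictly decreasing in $b$.

## 3 An example

The gain from voting is clearest when the errors are small and there are few observations. Define
$$\delta_0=\sup_{x>0}\frac{{\rm mmse}(x)}x,\qquad\delta_{\rm DT}=\min_{a\ge0}\big\{(1-\pi_0)(1+a^2)+\pi_0E(|N|-a)_+^2\big\}.$$
The second number is the Donoho–Tanner limit, the ratio $n/p$ that $L_1$ minimization needs to recover $\vartheta$ without noise (Donoho, Maleki and Montanari, 2009). We add one condition.

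**Assumption 3.** The distribution of $\Theta$ given $\Theta\ne0$ has a density.

**Theorem 3.** *Under Assumptions 1–3 the following statements hold.*

*(a) $\delta_0<\delta_{\rm DT}$.*

*(b) If $\delta<\delta_{\rm DT}$, there is $\tau_0>0$ such that $H_{kk}\ge\tau_0^2$ for every voter and every error distribution.*

*(c) If $\delta>\delta_0$, then $\tau_*^2\le{\rm var}(\varepsilon_1)/(1-\delta_0/\delta)$.*

Take $\delta_0<\delta<\delta_{\rm DT}$ and any power $\beta$. By (b), a single fit has FDP bounded away from zero however small the errors are. This holds for every loss and penalty in (2), even after debiasing and thresholding. By (c), $q_*(\beta)\to0$ as ${\rm var}(\varepsilon_1)\to0$. Theorem 2 therefore gives votes with power near one and FDP near zero. In particular, voting can help greatly when the errors are normal, although least squares is then efficient in the classical sense.

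## 4 Conclusion and discussion

We have determined the limit of selection by vote under linear sparsity. The findings are:

(a) uniform weights suffice to reach the false discovery curve of Bayes AMP;

(b) no coordinatewise aggregation of a fixed number of fits improves on that curve;

(c) the curve can be reached without knowing the distributions of the coefficients and the errors.

Theorem 2 is an existence result. Its proof uses a very large number of voters, each of which excludes few predictors, and it gives no useful bound on $K$. The theorem shows that the limitations of convex regression do not carry over to votes. It does not show that a small hand-picked set of losses is near optimal. It remains open how many voters are needed, whether the smooth penalty and the perturbation in (2) can be dropped, and what happens for correlated designs.

## Appendix

### Proof of Theorem 1

*Step 1: scalar equations.* For one voter and unknowns $(b,s,\gamma,\tau)$ put
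$$\psi=\gamma^{-1}\ell'\circ({\rm id}+b\ell')^{-1},\qquad\eta(x)=\arg\min_\theta\{\gamma(\theta-x)^2/2+\lambda|\theta|+\rho(\theta)\}.$$
Consider the equations
$$\begin{aligned}1&=E\psi'(\varepsilon_1+sN),&\tau^2&=E\psi^2(\varepsilon_1+sN),\\ b\gamma&=\delta^{-1}E\eta'(\Theta+\tau N),&s^2&=\|c\|^2+\delta^{-1}E\{\Theta-\eta(\Theta+\tau N)\}^2.\end{aligned}\tag{5}$$
Given $b\ge0$ and $s>0$, the first line defines $\gamma$ and $\tau$, with $\gamma,\gamma\tau\in(0,M]$. The function $\eta$ is odd, and
$$0\le\eta'\le\gamma/(\gamma+M^{-1})\le\kappa:=M^2/(1+M^2).$$
The second line then defines new values of $b$ and $s$. The new $b$ lies in $[0,M/\delta]$. The new $s$ lies in a fixed compact subset of $(0,\infty)$, because
$$|E\{\eta(\Theta+\tau N)\mid\Theta\}|\le\kappa|\Theta|,\qquad|\Theta-\eta(\Theta+\tau N)|\le|\Theta|+M^2|N|.$$
By Stein's identity this update is continuous, so Brouwer's theorem gives a solution of (5). Since $0\le b\gamma\psi'\le1$, every solution satisfies
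$$\delta^{-1}E\eta'(\Theta+\tau N)^2\,E\psi'(\varepsilon_1+sN)^2\le\kappa<1. \tag{6}$$

*Step 2: one Gaussian model for all voters.* Let $\mathcal H$ be a separable real Hilbert space containing an orthonormal sequence $o_1,o_2,\dots$ whose orthogonal complement $\mathcal H_0$ is infinite dimensional. Identify $c$ with $\sum c_mo_m$. Let $Z$ and $W$ be centred linear Gaussian processes on $\mathcal H$ whose covariance is the inner product, independent of $\Theta$ and $\varepsilon_1$. Fix linear isometries $J_1:L^2(\Theta,Z)\to\mathcal H_0$ and $J_2:L^2(\varepsilon_1,W)\to\mathcal H_0$. Consider
$$e=c+\delta^{-1/2}J_1[\Theta-\eta\{\Theta+Z(g)\}],\qquad g=J_2\psi\{\varepsilon_1+W(e)\}. \tag{7}$$
By (5), the composite map sends the sphere $\|g\|=\tau$ into itself, with $\|e\|=s$. On that sphere, a Hermite expansion and the inequality $1-x^k\le k(1-x)$ for $|x|\le1$ give
$$E[\eta\{\Theta+Z(g)\}-\eta\{\Theta+Z(\bar g)\}]^2\le E\eta'(\Theta+\tau N)^2\,\|g-\bar g\|^2 .$$
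The same bound holds for $\psi$. By (6), the map is a contraction with constant $\kappa^{1/2}$. We call its fixed point $g$ the *vector of the voter*, and set $H_{kl}=\langle g_k,g_l\rangle$.

*Step 3: convergence.* We follow the method of Bayati and Montanari (2012) and Donoho and Montanari (2016). Put $\varepsilon^c_i=\varepsilon_i+c^{\rm T}u_i$, and let $\xi$ be an independent standard normal vector. For each voter start at $z^0=\tau\xi$ and iterate
$$\begin{aligned}\theta^t&=\eta(\vartheta+z^t),\\ w^t&=X(\vartheta-\theta^t)+b\gamma\psi(\varepsilon^c+w^{t-1}),\\ z^{t+1}&=X^{\rm T}\psi(\varepsilon^c+w^t)+\theta^t-\vartheta,\end{aligned}$$
omitting the term containing $w^{-1}$. By (5), this is an AMP recursion with Lipschitz nonlinearities.

We use state evolution (Berthier, Montanari and Nguyen, 2020; for $K$ simultaneous recursions, Gerbelot and Berthier, 2023). It states that, over finitely many $k$ and $t$, the empirical laws of $(\vartheta_j,z^t_{kj})$ and $(\varepsilon^{c_k}_i,w^t_{ki})$ converge in probability, together with the second moments of the iterates. The limits $Z^t_k$, $t\ge1$, and $W^t_k$ are centred Gaussian. They are independent of the coefficient, the starting value and the perturbed errors, and
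$$EW^t_kW^{t'}_l=\delta^{-1}E\{\Theta-\eta_k(\Theta+Z_k^t)\}\{\Theta-\eta_l(\Theta+Z_l^{t'})\},$$
$$EZ^{t+1}_kZ^{t'+1}_l=E\psi_k(\varepsilon_1^{c_k}+W^t_k)\psi_l(\varepsilon_1^{c_l}+W^{t'}_l).$$
We apply this conditionally on $(\vartheta,\varepsilon,u,\xi)$. Since $\psi$ is bounded, no moments of $\varepsilon_1$ are needed.

These covariances are the inner products generated by iterating (7) from $g_k^0=\tau_ko_1$. Hence
$$\Delta_t=n^{-1/2}\big(\|z^{t+1}-z^t\|+\|w^t-w^{t-1}\|\big)$$
has a limit in probability, which tends to zero as $t\to\infty$.

The penalty in (2) has the subgradient $\gamma(\vartheta+z^t-\theta^t)$ at $\theta^t$. The residual vector at $\theta^t$ is within $Cn^{1/2}\Delta_t$ of $d^t=({\rm id}-b\gamma\psi)(\varepsilon^c+w^t)$, and
$$X^{\rm T}\ell'(d^t)=\gamma(\vartheta+z^{t+1}-\theta^t).$$
With probability tending to one, $\|X\|\le C$. The objective then has a subgradient of norm at most $Cn^{1/2}\Delta_t$ at $\theta^t$. Strong convexity yields
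$$\|\tilde\vartheta-\theta^t\|+\|\hat\varepsilon-d^t\|+\|T-\vartheta-z^{t+1}\|\le Cn^{1/2}\Delta_t .$$
Let $n\to\infty$ and then $t\to\infty$. The $T_{kj}$ have the joint limit $\Theta+Z(g_k)$, and the residuals have the joint limit $({\rm id}-b_k\gamma_k\psi_k)\{\varepsilon_1+W(e_k)\}$. The optimality conditions for (2) say that $\tilde\vartheta=\eta(T)$. This proves (a).

*Step 4: uniqueness and continuity.* Step 3 applies to any solution of (5). The limits of $\|\tilde\vartheta-\vartheta\|^2/p$ and $\|\ell'(\hat\varepsilon)\|^2/n$ determine $s$ and $\gamma\tau$. Moreover,
$$p^{-1}\vartheta^{\rm T}X^{\rm T}\ell'(\hat\varepsilon)-\gamma p^{-1}\vartheta^{\rm T}(\vartheta-\tilde\vartheta)\to0,$$
and the limit of $p^{-1}\vartheta^{\rm T}(\vartheta-\tilde\vartheta)$ is at least $(1-\kappa)E\Theta^2$. This determines $\gamma$, and (5) then determines $b$. So the solution is unique.

Along a convergent sequence of voters, $(b,s)$ stays in a compact set with $s$ bounded away from zero, and every limit point solves the limiting equations. Thus $(b,s,\gamma,\tau)$ is continuous in the voter. The contractions in Step 2 have a common constant, so $g$ is continuous as well.

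*Step 5: the bound.* We may assume $\tau_*>0$. The Cauchy–Schwarz inequality and (5) give
$$\tau^2\ge1/I(s^2),\qquad s^2\ge\|c\|^2+{\rm mmse}(\tau^2)/\delta. \tag{8}$$
If $c\ne0$, then $\tau^2>\Phi(\tau^2)$, and so $\tau\ne\tau_*$. Add $\mu\theta^2$ to $\rho$ and let $\mu$ run from $0$ to $\infty$. Then $\tau$ moves continuously and $s^2\to\|c\|^2+E\Theta^2/\delta$. By (8), $\tau>\tau_*$ for large $\mu$, and hence for $\mu=0$. By continuity, $\tau\ge\tau_*$ also when $c=0$.

Now iterate (7) for all $K$ voters from $g_k^0=\tau_*o_1+(\tau_k^2-\tau_*^2)^{1/2}o_2$. We claim that the Gram matrix of the iterates always dominates $\tau_*^2rr^{\rm T}$. This is true at the start.

If it is true at one step, the vector $\{\Theta+Z(g_k)\}_k$ is distributed as $(\Theta+\tau_*N)r$ plus independent noise. Therefore
$$\Big\|\sum_k w_ke_k\Big\|^2\ge s_*^2:={\rm mmse}(\tau_*^2)/\delta\qquad\text{whenever }r^{\rm T}w=1.$$
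So the Gram matrix of the $e_k$ dominates $s_*^2rr^{\rm T}$, and we may write $W(e_k)=s_*N+V_k$ with $V$ independent of $N$. For such $w$, the variable $\Psi=\sum_k w_k\psi_k(\varepsilon_1+s_*N+V_k)$ satisfies $E(N\Psi)=s_*$. The Cauchy–Schwarz inequality gives $E\Psi^2\ge1/I(s_*^2)=\tau_*^2$. This proves the claim, and (b) follows in the limit.

By (a) and (b), the limit of any rule in (c) is a randomized test based on $\Theta+\tau_*N$. By symmetry, the likelihood ratio of $\Theta\ne0$ against $\Theta=0$ increases with $|\Theta+\tau_*N|$. The Neyman–Pearson lemma gives (c). ∎

### Three lemmas

We first extend (7) beyond convex problems. Fix radii $R,S>0$. Let $h$ be odd and square integrable for the law of $\Theta+RN$, and let $\phi$ be square integrable for the law of $\varepsilon_1+SN$. Call $v=(h,\phi,c)$ *admissible* if
$$E\{N\phi(\varepsilon_1+SN)\}=S,\qquad E\phi^2(\varepsilon_1+SN)<R^2,$$
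$$\|c\|^2+\delta^{-1}E\{\Theta-h(\Theta+RN)\}^2<S^2.$$
The admissible triples form a convex, relatively open subset of a closed affine space. For $\|g\|<R$ and $\|e\|<S$ put
$$P_h(g)=E[h\{\Theta+Z(g)+(R^2-\|g\|^2)^{1/2}N\}\mid\Theta,Z],$$
$$Q_\phi(e)=E[\phi\{\varepsilon_1+W(e)+(S^2-\|e\|^2)^{1/2}N\}\mid\varepsilon_1,W],$$
and consider
$$e=c+\delta^{-1/2}J_1\{\Theta-P_h(g)\},\qquad g=J_2Q_\phi(e). \tag{9}$$

**Lemma 1.** *(a) For admissible $v$, (9) has a unique solution $g(v)$ of norm less than $R$. It is the limit of the iteration started at zero, and it is holomorphic in a complex neighbourhood of $v$. The inner products $\langle g(v),g(\bar v)\rangle$ and $\langle e(v),e(\bar v)\rangle$ depend on $c,\bar c$ only through $\langle c,\bar c\rangle$. Also $\|g(v)-g(\bar v)\|\ge\|c-\bar c\|$.*

*(b) Let $R>\tau_*$. Let $\mathcal C$ be a convex set of admissible triples with $c=0$ whose affine hull is dense in the affine space above, restricted to $c=0$. Then, for every $R'>\tau_*$, some finite affine combination of vectors in $g(\mathcal C)$ has norm less than $R'$.*

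*Proof.* (a) Expand $h(\Theta+RN)=\sum_ka_k(\Theta){\rm He}_k(N)/\sqrt{k!}$ in Hermite polynomials. With $\mathcal I_k$ the $k$th multiple Wiener integral for $Z$ (Janson, 1997),
$$P_h(g)=\sum_ka_k(\Theta)\,\mathcal I_k\{(g/R)^{\otimes k}\}/\sqrt{k!}.$$
The terms are orthogonal, with norms $\|a_k\|(\|g\|/R)^k$, also for complex $h$ and $g$. So $P_h(g)$ is jointly holomorphic and $\|\Theta-P_h(g)\|\le\|\Theta-h(\Theta+RN)\|$. Likewise $Q_\phi(e)$ is holomorphic and $\|Q_\phi(e)\|\le\|\phi\|$.

Thus, for all complex triples near $v$, the composite map in (9) sends the open complex ball of radius $R$ into a ball of smaller radius. By the theorem of Earle and Hamilton (1970), such a holomorphic map has a unique fixed point, to which its iterates converge. The iterates are uniformly bounded and holomorphic in $v$. Their limit is holomorphic by Vitali's theorem.

By the expansion, $E P_h(g)P_{\bar h}(\bar g)$ depends on $g,\bar g$ only through $\langle g,\bar g\rangle$, and $E\Theta P_h(g)$ does not depend on $g$. The same holds for $Q$. Induction along the iteration gives the claim on inner products. Finally, the linear constraint on $\phi$ implies that the projection of $Q_\phi(e)$ on $W(\mathcal H)$ is $W(e)$. Hence $\|g-\bar g\|\ge\|e-\bar e\|\ge\|c-\bar c\|$.

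(b) Throughout take $c=0$. Let $\Lambda$ be a continuous affine functional that vanishes on $g(\mathcal C)$. Call a pair of radii *good* if $\Lambda\{g(v)\}=0$ for all $v$ admissible at those radii.

A pair is good as soon as $\Lambda\circ g$ vanishes on a convex set of admissible triples with dense affine hull. Indeed, the convex hull of finitely many such triples has interior in their affine hull. By analyticity, $\Lambda\circ g$ vanishes on the admissible part of that affine hull, and continuity does the rest. In particular, $(R,S)$ is good.

The posterior mean is the best $h$, and the normalized score is the best $\phi$. So the pairs of radii with first coordinate above $\tau_*$ that have admissible triples form the open set
$$\mathcal R=\{(R_1,S_1):R_1>\tau_*,\ {\rm mmse}(R_1^2)<\delta S_1^2,\ 1/I(S_1^2)<R_1^2\}.$$
Since $\Phi(R_1^2)<R_1^2$, its section at each $R_1>\tau_*$ is a nonempty interval. Hence $\mathcal R$ is connected.

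We show that goodness is locally constant on $\mathcal R$. Trigonometric polynomials with arbitrary real frequencies are dense in $L^2$ of any probability measure. So at $(R_1,S_1)\in\mathcal R$ there is an admissible pair $(h,\phi)$ of such polynomials. To transport it to radii $(R_2,S_2)$, multiply the coefficient at frequency $\omega$ by $\exp\{\omega^2(R_2^2-R_1^2)/2\}$ in $h$, and by $\exp\{\omega^2(S_2^2-S_1^2)/2\}$ in $\phi$. Transport preserves $P_h$, $Q_\phi$ and the linear constraint. It therefore preserves $g(v)$ whenever both pairs are admissible.

By continuity, our pair stays admissible under transport to all radii in some neighbourhood of $(R_1,S_1)$. Take any two points of this neighbourhood. The trigonometric pairs admissible at both form a convex set. This set contains a segment in every trigonometric direction allowed by the linear constraints, so its affine hull is dense. Hence one point is good if the other is.

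All of $\mathcal R$ is therefore good. Since $\Lambda$ was arbitrary, the closed affine hull of $g(\mathcal C)$ contains a solution of (9) with first radius $R'$. That solution has norm less than $R'$. ∎

The next lemma is the Venetian blind construction behind the covering and projection theorems of Davies (1952) and Falconer (1986). Write $p_a(x,y)=y-ax$, and $|\cdot|$ for Lebesgue measure.

**Lemma 2.** *Let $U_0$ be a compact interval inside an open interval $U$ whose closure lies in $(-L,L)$, and let $\zeta>0$. There is a finite union $A$ of open discs with $|p_a(A)|\ge1$ for $a\in U_0$ and $|p_a(A)|\le\zeta$ for $a\in[-L,L]\setminus U$.*

*Proof.* A segment of slope $\sigma$ and horizontal length $l$ has a projection of length $|\sigma-a|l$. Let $\sigma,\sigma'\notin U_0$. Cut the segment into equal pieces, and replace each piece by a segment of slope $\sigma'$ with the same midpoint. Multiply the horizontal length of each piece by
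$$\max_{a\in U_0}|\sigma-a|/|\sigma'-a|.$$
The projections with $a\in U_0$ can only grow. With enough pieces, the new set lies in any prescribed neighbourhood of the old one.

Let $\sigma_1,\sigma_2,\dots$ run through a grid of mesh $\iota$ in the right component of $[-L,L]\setminus U$, and then in the left component. In each component start at the endpoint of $U$ and move away from $U$. Begin with one segment of slope $\sigma_1$ whose projections for $a\in U_0$ have length at least one, and apply the replacement successively.

The factor above is at most one, except at the change of component. So the total horizontal length stays below a constant $C$ that does not depend on $\iota$. The $i$th set therefore has an open neighbourhood whose projections have measure at most $2C\iota$ for $|a-\sigma_i|\le\iota$. Keep all later sets inside these neighbourhoods, and cover the last set by finitely many discs that also lie inside them. Take $\iota=\zeta/(2C)$. ∎

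We iterate this construction to reach derivatives of every order. For lines, Csörnyei (2001) extended Davies's theorem to arbitrary measures. Mattila (1986) used Venetian blinds to distinguish lines from curves.

**Lemma 3.** *Let $f_1,\dots,f_\nu$ be random smooth functions on an open set $O\subset\mathbb R^D$, where $\nu\geq0$ is random and finite. Let $\mathcal U$ be the class of events that can be approximated in probability by finite unions of events*
$$\{f_i(z)\in V\text{ for some }i\},\qquad z\in O,\quad V\text{ an open interval}.$$
*Then $\mathcal U$ contains $\{(\partial^\alpha f_i(z))_{|\alpha|\le k}\in V\text{ for some }i\}$ for every $k$, every $z\in O$ and every open set $V$.*

*Proof.* The class $\mathcal U$ is closed under countable unions and limits in probability. We add derivatives one at a time. Suppose the claim holds for a vector $F_i$ of derivatives of $f_i$, at all points and for all open sets. Let $G_i$ be a component of $F_i$. Restrict both to a coordinate line through $z$, with parameter $x$, so that $z$ corresponds to $x=0$. It suffices to treat
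$$\mathcal E=\{F_i(0)\in V,\ G_i'(0)\in U\text{ for some }i\},$$
with $V$ open and $U$ a bounded open interval.

Fix $\zeta>0$. Choose an open $V_0$ with compact closure in $V$, a compact interval $U_0\subset U$ and a large $L$, such that the following hold outside an event of probability $\zeta$:

- $\nu\le L$, and $|G_i'(0)|\le L$ for all $i$;
- if $\mathcal E$ occurs, then $F_i(0)\in V_0$ and $G_i'(0)\in U_0$ for some $i$.

Choose $\mu$ with $e^{-\mu}\le\zeta$, and take $A$ from Lemma 2 with $\zeta/(L\mu)$ in place of $\zeta$. Let $\Pi$ be an independent Poisson process on $\mathbb R$ of intensity $\mu/\iota$. Put
$$A_\iota=\bigcup_{y\in\Pi}\{\iota A+(0,y)\},\qquad\mathcal E_\iota=\{F_i(x)\in V_0,\ (x,G_i(x))\in A_\iota\text{ for some }i,x\}.$$
The sets involved are open, so $x$ may be restricted to the rationals. For fixed $\Pi$ and small $\iota$, the induction hypothesis gives $\mathcal E_\iota\in\mathcal U$.

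Now condition on the functions. The graph of $G_i$ meets $\iota A+(0,y)$ for a set of $y$ of measure $\iota\{|p_a(A)|+o(1)\}$, where $a=G_i'(0)$. This follows from Taylor's formula applied to each disc of $A$.

Outside the exceptional event there are two cases as $\iota\to0$. On $\mathcal E$, the conditional probability of $\mathcal E_\iota$ is at least $1-e^{-\mu}-o(1)$. Off $\mathcal E$, an index with $F_i(0)\notin V$ eventually contributes nothing, and every other index has $G_i'(0)\notin U$. The conditional probability is then at most $\zeta+o(1)$.

Hence $\limsup{\rm pr}(\mathcal E\triangle\mathcal E_\iota)\le2\zeta$. By Fubini's theorem, some fixed $\iota$ and $\Pi$ give an error of at most $3\zeta$. ∎

### Proof of Theorem 2

We work in the Gaussian model of Theorem 1, on the Polish space of $\Theta$ and the coordinates of $Z$. A voter *abstains* when $|\Theta+Z(g)|\le\lambda/\gamma$. Fix $\zeta>0$.

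*Step 1: an analytic family of voters.* Fix radii $R,S$ and a number $\kappa_0\in(0,1)$. Call an admissible triple *regular* if $c$ is finitely supported, $h$ and $\phi$ are smooth, $\phi$ is bounded, and
$$0<\inf h'\le\sup h'<\kappa_0,\qquad0<\phi'<\delta/\kappa_0 .$$
For a regular triple put $\tau=\|g(v)\|$ and $s=\|e(v)\|$. Let $\eta$ be the convolution of $h$ with $N(0,R^2-\tau^2)$, and let $\psi$ be the convolution of $\phi$ with $N(0,S^2-s^2)$. Put $b=\delta^{-1}E\eta'(\Theta+\tau N)$, so that $\sup b\psi'<1$. Inverting the proximal maps, as in Bean et al. (2013), define
$$\ell'=\psi\circ({\rm id}-b\psi)^{-1},\qquad\rho'=\eta^{-1}-{\rm id}.$$
Then $(\ell,\rho,0,c)$ is a voter, (5) holds with $\gamma=1$, and (9) becomes (7). So $g(v)$ is the vector of this voter. For every admissible $v$ write $T(v)=\Theta+Z\{g(v)\}$.

We choose a base point at which $T$ is likely to change sign. For a large $C_0$, let $S=2C_0$. Let $\phi_0(x)$ be the multiple of $C_0\tanh(x/C_0)$ that satisfies the linear constraint. Take
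$$R>\max(\|\phi_0\|,\tau_*),\qquad\kappa_0<\min(1,\delta/\sup\phi_0').$$
At $v=(0,\phi_0,\pm C_0o_1)$, the variable $Q_{\phi_0}(e)/C_0$ converges in $L^2$, as $C_0\to\infty$, to a fixed positive multiple of
$$\pm E[\tanh\{W(o_1)+3^{1/2}N\}\mid W].$$
So the two values of $T$ have opposite signs with probability tending to one. Fix $C_0$ such that this probability exceeds $1-\zeta$. By continuity it still does when $h=0$ is replaced by $h_0(x)=\kappa_1x$ with small $\kappa_1>0$. The two triples are then regular.

Choose odd functions $h_1,h_2,\dots$ and functions $\phi_1,\phi_2,\dots$ with $E\phi_i'(\varepsilon_1+SN)=0$. Take them smooth and compactly supported, with dense spans in the corresponding subspaces of $L^2$. Define
$$v(y,z)=\Big(h_0+\sum_{i\ge1}a_ih_i,\ \ \phi_0+\sum_{i\ge1}a_i'\phi_i,\ \ (C_0+a_0)(o_1\cos y+o_2\sin y)+\sum_{m\ge3}c_mo_m\Big).$$
Here $z$ is a finitely supported sequence that lists $a_0$ and all $a_i$, $a_i'$ and $c_m$. A *slice* is obtained by letting finitely many coordinates of $z$ vary. In each slice, $v(y,z)$ is regular for all $y$ when $z$ is small.

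Write $T(y,z)=T\{v(y,z)\}$. Since $g$ is holomorphic, the expansion of $T$ in the coordinates of $Z$ converges locally uniformly on complex neighbourhoods, almost surely. So $T$ has analytic sample functions on the admissible part of every slice.

*Step 2: the target event.* Let $\mathcal C$ be the set of regular triples $v(y,z)$ with $c=0$. It satisfies the conditions of Lemma 1(b). By that lemma and Theorem 1(b), there is a finite affine combination
$$T^\circ=\sum_kw_kT(v_k)=\Theta+Z(g^\circ),\qquad v_k\in\mathcal C,\qquad\tau_*\le\|g^\circ\|\le\tau_*+\zeta. \tag{10}$$
Fix $t>0$ and put $B=\{|T^\circ|\le t\}$. We construct finitely many voters such that
$${\rm pr}\big(B\,\triangle\,\{\text{some voter abstains}\}\big)\le 6\zeta. \tag{11}$$

*Step 3: the zero set determines $T$ up to sign.* Let $\partial_m$ denote the derivative in $c_m$, and let $\partial^\alpha$ be any derivative in $z$. Consider the centred Gaussian processes
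$$y\mapsto(\partial_mT,\partial_m\partial^\alpha T)(y,0),$$
for those $m\ge3$ that do not occur in $\alpha$. By Lemma 1(a), the covariance of $T$ is invariant under sign changes and permutations of the $c_m$. Sign changes show that these processes are independent, and permutations show that they are identically distributed.

The strong law of large numbers in $C[0,2\pi]$ now shows that, almost surely, for all $\alpha$ and $y$,
$$\lim_{D\to\infty}\frac1D\sum_{m=3}^D\partial_mT(y,0)\,\partial_m\partial^\alpha T(y,0)=\sigma_\alpha(y), \tag{12}$$
where $\sigma_\alpha$ is not random. The last claim of Lemma 1(a) gives $\sigma_0\ge1$.

For fixed small $z$, the process $T(\cdot,z)$ is smooth and has uniformly bounded marginal densities. By Bulinskaya's lemma (Azaïs and Wschebor, 2009), its zeros are almost surely simple. Let $\Omega_0$ be an event of probability one on which $T$ is analytic, (12) holds, and the zeros of $T(\cdot,0)$ in $[0,2\pi]$ are simple and interior. Each of these finitely many zeros extends, in each slice, to an analytic function $f_i$ with $T\{f_i(z),z\}=0$ near $z=0$. Call the list of all derivatives of $f_i$ at zero, including $f_i(0)$, a *jet*.

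We claim that two sample functions $T$ and $\bar T$ from $\Omega_0$ that share a jet lie both in $B$ or both outside $B$.

Let $y_0$ be the common zero. Near $(y_0,0)$ the two functions vanish simply on the same hypersurface. So in each slice $\bar T=AT$, with $A$ analytic. Fix $y=y_0$, and let $L$ be the linear part of $T$ in $z$. By (12) with $\alpha=0$, we have $L\ne0$ and $A(0)=\pm1$. Changing the sign of $\bar T$ preserves (12) and membership in $B$, so assume $A(0)=1$.

Suppose that the Taylor series of $\bar T-T=(A-1)T$ is not zero in some slice. Let $P$ be its nonzero homogeneous part of lowest degree, taken over all slices. Then $L$ divides $P$. Let $j\ge1$ be the largest integer such that $P=L^jP_1$, with $P_1$ a polynomial in every slice. Define
$$\mathcal DF(z)=\lim_{D\to\infty}\frac1D\sum_{m=3}^D(\partial_mL)\,\partial_mF(z)$$
whenever the limit exists.

The functions $T$ and $\bar T$ have the same linear part and the same limits (12). Hence $\mathcal DP=0$, while $\mathcal DL=\sigma_0(y_0)$. By the product rule, $\mathcal DP_1$ exists wherever $L\ne0$, and there
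$$j\sigma_0(y_0)P_1=-L\,\mathcal DP_1 .$$
In each slice with $L\ne0$, the averages that define $\mathcal DP_1$ are polynomials of bounded degree converging off a hyperplane. Their limit is thus a polynomial. So $L$ divides $P_1$, which contradicts the choice of $j$.

It follows that $\bar T(y_0,z)=T(y_0,z)$ near $z=0$. The equality extends to the admissible part of each slice, which is convex. Every $v_k$ in (10) has the form $v(y_0,z)$. So the two sample functions give the same value of $|T^\circ|$, and the claim follows.

*Step 4: covering the target.* By Lusin's theorem there are compact subsets of $B\cap\Omega_0$ and $B^c\cap\Omega_0$, of total probability above $1-\zeta$, on which the number of zeros and the jets are continuous. By Step 3, their sets of jets are disjoint compact subsets of $\mathbb R^\infty$. They are therefore separated by an open set $V$ that involves only finitely many derivatives, in a slice $\mathbb R^D$.

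By Step 1, a zero exists with probability above $1-\zeta$. So the event that some jet lies in $V$ differs from $B$ by probability at most $2\zeta$.

Choose a ball $O$ around $0\in\mathbb R^D$ on which all triples are regular. Take it so small that, with probability above $1-\zeta$, the zero set of $T$ in $(0,2\pi)\times O$ consists exactly of the graphs of the $f_i$. On the remaining event let the family of functions be empty. Apply Lemma 3, and then shrink the resulting open intervals to compact ones. This gives finitely many points $z_l\in O$ and compact intervals $V_l\subset(0,2\pi)$ with
$${\rm pr}\Big(B\,\triangle\,\bigcup_l\{T(\cdot,z_l)\text{ has a zero in }V_l\}\Big)\le5\zeta. \tag{13}$$

*Step 5: from zeros to abstentions.* Fix $l$. By Lemma 1(a), the norms of $g$ and $e$ at $v(y,z_l)$ do not depend on $y$. The corresponding voters therefore have the form $(\ell,\rho,0,c(y))$, with $\ell$, $\rho$ and $\|c(y)\|$ fixed. Let $g_\lambda(y)$ be the vector of the voter $(\ell,\rho,\lambda,c(y))$. The solution of (5) for this voter does not depend on $y$. Write $\gamma_\lambda$ for its $\gamma$.

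The contraction property of (7) gives
$$\|g_\lambda(y)-g_\lambda(y')\|\le C|y-y'|,\qquad 0\le\lambda\le1.$$
By continuity in the voter, $\gamma_\lambda\to1$ and $g_\lambda(y)\to g_0(y)$ as $\lambda\to0$. The Lipschitz bound makes the latter convergence uniform in $y$. By Dudley's entropy bound, $T_\lambda(y)=\Theta+Z\{g_\lambda(y)\}$ has continuous paths and converges uniformly, in probability, to $T(y,z_l)$.

Almost surely, $T(\cdot,z_l)$ either takes both signs on $V_l$ or is bounded away from zero there. For small $\lambda$, outside an event of arbitrarily small probability, $T_\lambda$ has a zero in $V_l$ in the first case, and $|T_\lambda|>\lambda/\gamma_\lambda$ throughout $V_l$ in the second. Fix such a $\lambda>0$, and take the voters with $y$ in a sufficiently fine finite grid in $V_l$. With probability arbitrarily close to one, one of them abstains exactly when $T(\cdot,z_l)$ has a zero in $V_l$. Collecting these voters over all $l$ and using (13) gives (11).

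*Step 6: conclusion.* By Theorem 1(a) and (11), the limiting selection event of the unanimous vote differs from $\{|T^\circ|>t\}$ by probability at most $6\zeta$. If $\tau_*>0$, take $t=t_\beta$. If $\tau_*=0$, take $t$ with ${\rm pr}(|\Theta|>2t\mid\Theta\ne0)>\beta$. Since $\zeta$ was arbitrary, (10) gives the assertion.

For a simple majority, add $K-1$ voters with very large $\lambda$ and keep the threshold $K$. Since $\gamma|\Theta+\tau N|\le M(|\Theta|+|N|)$, the added voters all abstain with probability arbitrarily close to one. ∎

### Proof of Corollary 1

We have $\gamma\psi'=\ell''/(1+b\ell'')$, evaluated at the residual, and $\eta'=\gamma1(\eta\ne0)/\{\gamma+\rho''(\eta)\}$. By Step 3 in the proof of Theorem 1, the left side of (4) divided by $n$ converges to a strictly decreasing function of $b$. By (5), this function equals one at the true $b$. Hence $\hat\gamma_k\to\gamma_k$ and $\hat H\to H$ in probability.

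It follows that $\hat w$ converges to the minimizer $w^{(K)}$ of $w^{\rm T}Hw+K^{-1}\|w\|^2$ subject to $r^{\rm T}w=1$. Put $g^{(K)}=\sum_kw_k^{(K)}g_k$. Then $\hat\sigma\to\|g^{(K)}\|$, and $\hat T_j$ has the limit $\Theta+Z(g^{(K)})$.

Approximate the voters in (10) by members of the fixed sequence. This shows that $\limsup_K\|g^{(K)}\|\le\tau_*$. By Theorem 1(b), every affine combination of vectors of voters has norm at least $\tau_*$. So $\|g^{(K)}\|\to\tau_*$, which proves the claim for $\hat{\mathcal S}$.

The same lower bound, applied to the midpoint of $g^{(K)}$ and $g^\circ$, gives
$$\|g^{(K)}-g^\circ\|^2\le2\|g^{(K)}\|^2+2\|g^\circ\|^2-4\tau_*^2 .$$
Take the voters in (11) with $t=a\tau_*$ and small $\zeta$. For large $K$, their unanimous vote differs from $\hat{\mathcal S}$ on an arbitrarily small limiting fraction of the predictors. By continuity of $g$ and $\lambda/\gamma$, this remains true when they are replaced by nearby members of the fixed sequence. By definition $\hat{\mathcal Q}$ is at least as close to $\hat{\mathcal S}$, and the claim follows. ∎

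### Proof of Theorem 3

(a) The minimizer $a$ in the definition of $\delta_{\rm DT}$ is positive. Soft thresholding of $\Theta+x^{1/2}N$ at $ax^{1/2}$ has risk at most $x\delta_{\rm DT}$. The posterior mean is strictly increasing and so differs from this rule. Hence ${\rm mmse}(x)/x<\delta_{\rm DT}$ for every $x$.

The ratio ${\rm mmse}(x)/x$ is continuous and tends to zero at infinity. Hard thresholding at $Lx^{1/2}$ and dominated convergence give
$$\limsup_{x\to0}{\rm mmse}(x)/x\le1-\pi_0+E\{N^21(|N|>L)\}.$$
The right side is below $\delta_{\rm DT}$ for large $L$. This proves (a).

(b) Suppose $\tau\to0$ along some sequence of voters and error distributions. Put $T=\Theta+\tau N$ and $\mu(x)=\{x-\eta(x)\}/\tau$. The function $\mu$ is odd and nondecreasing. Since $\tau^2\ge1/I(s^2)\ge s^2$, (5) gives
$$\delta\ge E\{N-\mu(T)\}^2. \tag{14}$$
In particular, $\mu(T)$ is bounded in $L^2$.

Fix $L>0$ and put $a=\mu(L\tau)$. Given $\Theta=0$, the expectation in (14) is at least $E\{(|N|-a)_+^21(|N|\le L)\}$.

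Now condition on $\Theta\ne0$. We have $E\mu^2(T)\ge a^2\{1-o(1)\}$, so $a$ is bounded. By Assumption 3 and the continuity of translation in $L^1$, the pair $(N,T)$ converges in total variation to the independent pair $(N,\Theta)$. Hence $E(N\mid T)\to0$ in $L^1$, and also in $L^2$ because it is bounded in $L^4$. So $E\{N\mu(T)\}\to0$, and the conditional expectation in (14) is at least $1+a^2-o(1)$.

Adding the two parts gives $\delta\ge\delta_{\rm DT}-E\{N^21(|N|>L)\}$. This is a contradiction for large $L$.

(c) By the Cramér–Rao inequality,
$$\Phi(x)\le{\rm var}(\varepsilon_1)+{\rm mmse}(x)/\delta\le{\rm var}(\varepsilon_1)+x\delta_0/\delta .$$
The claim follows from the definition of $\tau_*$. ∎

## References

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. *Proc. 25th Int. Conf. Machine Learning*.

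Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* **116**.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* **58**.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci.* **110**.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* **9**.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *Proc. 33rd Conf. Learning Theory*.

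Csörnyei, M. (2001). How to make Davies' theorem visible. *Bull. London Math. Soc.* **33**.

Dai, G., Müller, U. U. and Carroll, R. J. (2020). Penalized regression with multiple loss functions and selection by vote. arXiv:2006.16361.

Davies, R. O. (1952). On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.* **48**.

Donoho, D. L., Maleki, A. and Montanari, A. (2009). Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.* **106**.

Donoho, D. L. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166**.

Earle, C. J. and Hamilton, R. S. (1970). A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* **16**.

Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* **53**.

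Gerbelot, C. and Berthier, R. (2023). Graph-based approximate message passing iterations. *Inf. Inference* **12**.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C. (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

Mattila, P. (1986). Smooth maps, null-sets for integralgeometric measure and analytic capacity. *Ann. of Math.* **123**.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Statist. Soc. B* **72**.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* **45**.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Zhou, J., Claeskens, G. and Bradic, J. (2020). Detangling robustness in high dimensions: composite versus model-averaged estimation. *Electron. J. Statist.* **14**.
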